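\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\iu}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Optimal Size-Aware Dispatching to\\ Heterogeneous LIFO Servers in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs arrive as a Poisson process and are assigned immediately to one of $m\ge2$ preemptive last-in-first-out (LIFO) servers with arbitrary rates. The dispatcher sees all job sizes and minimizes a job specific holding cost, such as the slowdown. We assume that the size has finite variance and that the product of size and cost rate has finite mean. We obtain three results as the load $\rho$ tends to one.
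1) The optimal cost, divided by the mean backlog of the pooled M/G/1 queue, converges to an explicit constant. The constant comes from a branching random walk and depends on the rates only through the capacity share of the slowest server.
2) For bounded sizes and cost rates, the next term of this ratio is $\chi/\log^2(1-\rho)$ with an explicit $\chi>0$, a correction of Brunet--Derrida type.
3) These results answer, in heavy traffic, a question of Hyyti\"a, Aalto and Penttinen on how to divide a capacity budget among LIFO servers. Every split strictly beats a single LIFO server. For slowdown with bounded sizes, the best split into two servers is asymptotically as good as optimal preemptive scheduling. For any fixed split, the optimal mean slowdown is $o(1/(1-\rho))$ if and only if the size has no finite exponential moment.
\end{abstract}

\section{Introduction}

The dispatcher of a server farm often has to accept whatever scheduling discipline the servers run. Its only control is the choice of a queue for each arriving job, and the choice is final. A basic question is how much this control can achieve when the sizes of the new job and of all jobs present are known.

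Hyyti\"a, Aalto and Penttinen \cite{hap} studied this question for heterogeneous servers and job specific holding costs. Their main criterion was the \emph{slowdown}, the sojourn time of a job divided by its size. They derived heuristic policies from M/G/1 value functions and compared them by simulation. With preemptive \emph{last-in-first-out} (LIFO) servers they found that pooling the capacity is not always best. As the load grew, two half-rate servers overtook one fast server, and then a system with capacity shares $(\frac12,\frac14,\frac14)$ overtook both. They asked which \emph{server constellation} is optimal for a given total capacity.

We solve the LIFO dispatching problem in heavy traffic, and the constellation problem with it. Let a job have size $Y$ and holding cost rate $B$, with $\E[Y]=1$, $\E[Y^2]<\infty$ and $\E[BY]<\infty$. Let the total capacity be one, and let $\nu$ be the rate of the slowest of $m\ge2$ servers. Write $\bar V$ for the mean backlog of the pooled M/G/1 queue and $J^*$ for the least mean cost rate over all dispatching policies. Theorem~\ref{thm:first} states that, as $\rho\uparrow1$,
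\[
 \frac{J^*}{\bar V}\longrightarrow
 \kappa(\nu)=\sup\Bigl\{k\ge0:\ \E\Bigl[\int_0^Y e^{a(kr-B)}\,dr\Bigr]\le\nu\ \text{ for some }a>0\Bigr\}.
\]
For bounded $Y$ and $B$, Theorem~\ref{thm:second} gives the next term with its exact constant:
\[
 \frac{J^*}{\bar V}=\kappa(\nu)+\frac{\chi+o(1)}{\log^2(1-\rho)}.
\]
Both terms are attained by a simple family of policies, which we call \emph{Slack}.

The mechanism is as follows. A backlog of about $\bar V$ has to be kept somewhere, and the cost depends on which jobs carry it. Regard the jobs that preempt a given job as its children. The contents of a LIFO queue then form a line of descent. A server that accepted all arrivals would be overloaded, so its family tree would be supercritical. The dispatcher can prune this tree by diverting jobs to the other servers, and so retain only the lines with a low cost per unit of work. The constant $\kappa(\nu)$ is the lowest cost per unit of work at which the pruned tree survives. Near this threshold, long lines of descent take a long time to find, while the backlog fluctuates on the time scale $(1-\rho)^{-2}$. This conflict produces the second term.

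Section~\ref{sec:model} defines the model and the constant $\kappa$. Section~\ref{sec:single} proves lower bounds for one LIFO queue under arbitrary admission decisions. Section~\ref{sec:dispatch} introduces and analyzes Slack. The two theorems and their consequences for server constellations are in Section~\ref{sec:opt}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

For one server, the shortest-processing-time-product (SPTP) discipline of Yang and de Veciana \cite{yang} minimizes the mean slowdown under Poisson arrivals. This was shown in \cite{hap} for sizes with finite support, and it follows in general from the work of Scully and Harchol-Balter \cite{gittins}. When the servers themselves schedule by size, dispatching has been analyzed by Grosof et al.\ \cite{guardrails} for the sojourn time and by Scully \cite{scully} for the slowdown.

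The closest result to ours is due to Xie, Grosof and Scully \cite{card}. They determined the optimal heavy-traffic mean sojourn time for identical first-in-first-out (FIFO) servers. Their CARD policy keeps one queue long and the others short. Slack shares this feature, as well as the use of safety stocks \cite{bell} and of drift arguments \cite{eryilmaz}. For FIFO the optimal constant is determined by a size cutoff. For LIFO it is not, and dispatching lowers the constant even when all jobs have the same size. Earlier work on size-aware dispatching to LIFO servers \cite{hap,ejor} gives value functions and heuristics. We know of no previous matching bounds for this problem.

The link between LIFO queues and trees is classical; see Le Gall and Le Jan \cite{legall}. The formula for $\kappa$ has the form of the Hammersley--Kingman--Biggins speed of a branching random walk \cite{biggins}. Corrections of order $\log^{-2}$ to such speeds were predicted by Brunet and Derrida \cite{bd}. Gantert, Hu and Shi \cite{ghs} found the asymptotics of the survival probability near a critical barrier. The exponential-sine test functions that we use come from Derrida and Simon \cite{ds} and B\'erard and Gou\'er\'e \cite{bg}; Lemmas~\ref{lem:wave} and \ref{lem:survival} adapt the latter's argument. Aldous \cite{aldous} and Pemantle \cite{pemantle} studied the time needed to find a nearly optimal path in a random tree. Slack is related to Pemantle's iterated depth-first search, and the marking argument in Proposition~\ref{prop:lower2} follows his counting of good vertices. We prove all the branching estimates that we need.

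\section{Holding Costs and the Price of Work}
\label{sec:model}

\subsection{Model}

There are $m\ge2$ preemptive-resume LIFO servers with rates $0<\nu_1\le\dots\le\nu_m$ that sum to one. We write $\nu=\nu_1$. Jobs arrive as a Poisson process of rate $\lambda<1$. They carry i.i.d.\ marks $(Y,B)$, where $Y>0$ is the size and $B>0$ is the cost per unit of time in the system. Throughout,
\begin{equation}\label{eq:standing}
 \E[Y]=1,\qquad \E[Y^2]<\infty,\qquad \E[BY]<\infty .
\end{equation}
Thus the load is $\rho=\lambda$. We put
\[
 \eps\triangleq1-\lambda,\qquad \ell\triangleq\log(1/\eps),\qquad \bar V\triangleq\frac{\lambda\E[Y^2]}{2\eps}.
\]
Heavy traffic means $\eps\downarrow0$ with the law of $(Y,B)$ fixed. The rates are also fixed unless we say otherwise.

A policy may use the whole history, the mark of the new job and independent randomization. The system starts empty. The state of a server is a \emph{stack} $\bz=(x_1,\dots,x_n)$, listed from the oldest job (bottom) to the job in service (top). The entry $x_j=(r_j,y_j,b_j)$ gives the remaining size, initial size and cost rate of job $j$. We write $\bz\oplus x$ for $\bz$ with $x$ put on top, and
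\[
 N(\bz)=n,\qquad U(\bz)=\sum_j r_j,\qquad C(\bz)=\sum_j b_j .
\]
At server $i$ these quantities are denoted by $N_i$, $U_i$ and $C_i$. The total backlog is $W=\sum_iU_i$. For a process $X$, let $\av{X}\triangleq t^{-1}\E\int_0^tX(s)\,ds$. The cost of a policy is
\[
 J\triangleq\limsup_{t\to\infty}\sum_i\av{C_i},
\]
and $J^*$ is the infimum of $J$ over all policies. In steady state, $J/\lambda$ is the mean sojourn time if $B=1$ and the mean slowdown if $B=1/Y$.

The backlog $W$ is never below that of a single server of rate one with the same arrivals. By the Pollaczek--Khinchin formula, every policy therefore has
\begin{equation}\label{eq:pool}
 \liminf_{t\to\infty}\av{W}\ge\bar V .
\end{equation}
Two reference values for the cost per unit of backlog are
\[
 \kmin\triangleq\operatorname{ess\,inf}\frac BY,\qquad \kmax\triangleq\frac{2\E[BY]}{\E[Y^2]} .
\]
Since $b_j\ge\kmin r_j$, no system of total capacity one costs less than $\kmin\bar V$, whatever its discipline. In an M/G/1-LIFO queue, the mean sojourn time of a job is its size divided by the spare capacity. Hence a single LIFO server of rate one costs $\lambda\E[BY]/\eps=\kmax\bar V$. A stable state-independent policy costs at least as much, because it leaves each server a spare capacity of at most $\eps$.

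\subsection{The Price of Work}

Define a probability measure on stack entries by
\[
 Q(dx)\triangleq\ind{0<r<y}\,dr\;\PP\{Y\in dy,\,B\in db\},
\]
and put $\mu_i=(\lambda/\nu_i)Q$. For $k\ge0$, the \emph{step} of an entry is $\xi=kr-b$. Let $\varphi_k(a)\triangleq\int e^{a\xi}\,dQ$.

\begin{defn}[Price of work]
For $0<\nu<1$,
\begin{equation}\label{eq:kappa}
 \kappa(\nu)\triangleq\sup\{k\ge0:\ \varphi_k(a)\le\nu\text{ for some }a>0\}.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:price}
(i) The supremum in \eqref{eq:kappa} is attained, and $\kmin\le\kappa(\nu)<\kmax$. The function $\kappa$ is nondecreasing and tends to $\kmin$ as $\nu\downarrow0$.

(ii) Suppose that $B$ is bounded on $\{Y\ge1\}$. Then $\kappa(\nu)>0$ if and only if $\E[e^{hY}]<\infty$ for some $h>0$. In that case $\kappa$ is strictly increasing and $\min_{a>0}\varphi_{\kappa(\nu)}(a)=\nu$.
\end{lemma}

\begin{proof}
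(i) Monotonicity is clear. For $k=\kmin$ the step is negative $Q$-a.e., so $\varphi_k(a)\to0$ as $a\to\infty$. For $k>\kmin$ we have $\varphi_k(a)\ge Q(\xi>0)>0$, and $\varphi_k(a)\to\infty$ as $a\to\infty$. This gives $\kappa\ge\kmin$ and the limit as $\nu\downarrow0$. For $k\ge\kmax$ we have $\int\xi\,dQ\ge0$, so $\varphi_k\ge1$ by Jensen's inequality. It remains to show that the supremum is attained when $\kappa>\kmin$. Take $k_n\uparrow\kappa$ and $a_n>0$ with $\varphi_{k_n}(a_n)\le\nu$. The $a_n$ are bounded, and Fatou's lemma gives $\varphi_\kappa(a)\le\nu$ at a limit point $a$. Here $a>0$, since $\varphi_\kappa(0)=1$.

(ii) For $a,h>0$ let $\Phi(a,h)=\int e^{hr-ab}\,dQ=\varphi_{h/a}(a)$. By the assumption on $B$, this is finite if and only if $\E[e^{hY}]<\infty$. When finite, it is continuous in $a$ and tends to zero as $a\to\infty$. The first claim follows. Suppose next that $k>0$ and $\varphi_k(a)<\nu'<1$. Decreasing $a$ slightly with $h=ak$ fixed shows that $\kappa(\nu')>k$. Taking $k=\kappa(\nu)$, first with $\nu'>\nu$ and then with $\nu'=\nu$, proves the other two claims.
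\end{proof}

From now on, $\kappa$ without an argument means $\kappa(\nu_1)$. If $Y$ and $B$ are bounded, then $\varphi_\kappa$ is smooth and strictly convex. It takes its minimum $\nu$ at a unique point $a_*>0$. In this case we define
\begin{equation}\label{eq:chi}
 \bar r\triangleq\frac1\nu\int r\,e^{a_*(\kappa r-b)}dQ,\qquad
 \sigma^2\triangleq\frac1\nu\int(\kappa r-b)^2e^{a_*(\kappa r-b)}dQ,\qquad
 \chi\triangleq\frac{\pi^2a_*\sigma^2}{2\bar r}.
\end{equation}

\subsection{Waves}

Given $M>0$, call a job \emph{ordinary} if $Y\le M$ and $B\le M$, and \emph{exceptional} otherwise. Let $Q^M$ be the restriction of $Q$ to ordinary entries. Put $\mu^M=(\lambda/\nu)Q^M$ and $\varphi^M_k(a)=\int e^{a\xi}dQ^M$, where $a$ may now be complex. Ordinary steps satisfy $|\xi|\le d\triangleq M\max(1,k)$.

\begin{defn}[Wave]
A quadruple $(k,M,a,\omega)$ of positive numbers is a \emph{wave} if $\varphi_k^M(a+\iu\omega)$ is real. Its \emph{gain} is $g=(\lambda/\nu)\varphi_k^M(a+\iu\omega)$.
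\end{defn}

For a wave, every function $w(s)=e^{as}\sin(\omega(s+s_0))$ satisfies
\begin{equation}\label{eq:eigen}
 \int w(s+\xi)\,d\mu^M=g\,w(s).
\end{equation}

\begin{lemma}\label{lem:wave}
(i) Let $\kappa<k<\kmax$. For all large $M$ we have $Q^M(\xi>0)>0$, and there are waves $(k,M,a,\omega)$ with arbitrarily small $\omega$ and $\varphi^M_k(a+\iu\omega)>\nu$.

(ii) Let $Y,B\le M$, let $c_*=\sigma^2/(2a_*\bar r)$, and fix $c>0$. For all small $\omega>0$ there is a wave with $k=\kappa+c\omega^2$, $a=a_*+O(\omega^2)$ and
\[
 \varphi_k(a+\iu\omega)=\nu\bigl(1+a_*\bar r\,(c-c_*)\,\omega^2+O(\omega^4)\bigr).
\]
\end{lemma}

\begin{proof}
(i) Since $k>\kmin$, we have $Q^M(\xi>0)>0$ for large $M$. Hence there is $a_1$ such that $\varphi_k^M\ge1$ on $[a_1,\infty)$ for all large $M$. Since $k>\kappa$, the open sets $\{a:\varphi_k^M(a)>\nu\}$, which increase with $M$, cover $[0,a_1]$. By compactness, $\min_{a\ge0}\varphi_k^M(a)>\nu$ for large $M$. Since $k<\kmax$, the derivative of $\varphi^M_k$ at zero is negative for large $M$. This strictly convex function therefore has its minimum at some $\hat a>0$.

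As $\omega\downarrow0$, the function $\omega^{-1}\operatorname{Im}\varphi_k^M(a+\iu\omega)$ converges locally uniformly to $(\varphi_k^M)'(a)$, which changes sign at $\hat a$. So it has a zero $a(\omega)\to\hat a$. There $\varphi_k^M(a(\omega)+\iu\omega)\to\varphi_k^M(\hat a)>\nu$.

(ii) Uniformly for $a$ near $a_*$, we have $\omega^{-1}\operatorname{Im}\varphi_k(a+\iu\omega)=\varphi_\kappa'(a)+O(\omega^2)$. Since $\varphi_\kappa'(a_*)=0$ and $\varphi''_\kappa(a_*)=\nu\sigma^2>0$, there is a zero $a=a_*+O(\omega^2)$. The real part at this zero is
\[
 \varphi_k(a)-\tfrac12\omega^2\varphi_k''(a)+O(\omega^4)
 =\nu+c\omega^2a_*\nu\bar r-\tfrac12\omega^2\nu\sigma^2+O(\omega^4).\qedhere
\]
\end{proof}

\section{A LIFO Queue under Admission Control}
\label{sec:single}

In this section we look at one server $i$ under an arbitrary policy. The next lemma bounds the time that the server can spend in any set of states. It is the source of both lower bounds, and we also use it to analyze Slack.

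\begin{lemma}\label{lem:dom}
Suppose that a job with mark $(y,b)$ that finds the stack $\bz$ at server $i$ is sent there with conditional probability at most $p(\bz;y,b)$, given the past. Then for all $t>0$ and all measurable $h\ge0$,
\begin{equation}\label{eq:dom}
 \av{h(\bz)}\le\sum_{n\ge0}\int h(x_1,\dots,x_n)\prod_{j=1}^np\bigl((x_1,\dots,x_{j-1});y_j,b_j\bigr)\,d\mu_i^{\otimes n}.
\end{equation}
Moreover, if $\bz^{(n)}$ denotes the top $n$ entries of $\bz$, then under every policy
\begin{equation}\label{eq:top}
 \av{h(\bz^{(n)})\ind{N(\bz)\ge n}}\le\int h\,d\mu_i^{\otimes n}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a job with mark $(y,b)$ that joins the stack $\bz$. Whenever it is in service, the stack below it is exactly $\bz$, and its own remaining size decreases at rate $\nu_i$. Its periods of service therefore contribute at most $\nu_i^{-1}\int_0^yh(\bz\oplus(r,y,b))\,dr$ to the time integral of $h$. Sum over the arrivals in $[0,t]$ and apply the compensation formula for the marked Poisson process. This gives
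\[
 \av{h(\bz)\ind{N(\bz)\ge1}}\le\Bigl\langle\int p(\bz;y,b)\,h(\bz\oplus x)\,\mu_i(dx)\Bigr\rangle_t .
\]
Apply this inequality $n$ times, starting from $h(\bz)\ind{N(\bz)=n}$, and use $\av{\ind{N(\bz)=0}}\le1$. Summing over $n$ proves \eqref{eq:dom}. Starting instead from $h(\bz^{(n)})\ind{N(\bz)\ge n}$, with $p=1$, proves \eqref{eq:top}.
\end{proof}

\begin{prop}\label{prop:lower1}
Choose $a_i>0$ with $\varphi_{\kappa(\nu_i)}(a_i)\le\nu_i$. For every policy, every $\lambda<1$ and every $t>0$,
\[
 \av{C_i}\ge\kappa(\nu_i)\av{U_i}-\ell/a_i .
\]
\end{prop}

\begin{proof}
By \eqref{eq:dom} with $p=1$, we have $\av{e^{a_i(\kappa(\nu_i)U_i-C_i)}}\le\sum_{n\ge0}\lambda^n=1/\eps$. Now apply Jensen's inequality.
\end{proof}

Work that has arrived recently is slightly more expensive. For $T>0$, call a job \emph{young} if it arrived during the last $T$ units of time. Let $U_i^T$ and $C_i^T$ be the contributions of the young jobs to $U_i$ and $C_i$.

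\begin{prop}\label{prop:lower2}
Let $Y,B\le M$, and let $(k,M,a,\omega)$ be a wave with $g\le1$ and $H\triangleq\pi/\omega-4d>0$. For every policy and all $t,T>0$,
\[
 \av{kU_i^T-C_i^T}\le(H+d)\bigl(1+2Te^{-aH}\bigr).
\]
\end{prop}

\begin{proof}
Let $A_n$ be the set of sequences of $n$ entries such that the first $n-1$ partial sums of their steps lie in $[0,H]$ and the last one exceeds $H$. Let $w(s)=e^{as}\sin(\omega(s+2d))$. On $[-d,H+d]$ we have $w(s)\ge e^{as}\sin(\omega d)>0$. Since $\mu_i\le\mu^M$, equation \eqref{eq:eigen} gives, for $s\in[0,H]$,
\[
 w(s)\ge\int w(s+\xi)\ind{0\le s+\xi\le H}\,d\mu_i+e^{aH}\sin(\omega d)\,\mu_i(s+\xi>H).
\]
Iterating from $s=0$ yields
\begin{equation}\label{eq:cross}
 \sum_{n\ge1}\mu_i^{\otimes n}(A_n)\le\frac{\sin(2\omega d)}{e^{aH}\sin(\omega d)}\le2e^{-aH}.
\end{equation}
Inspect the stack just before each arrival to the system. For each $n$ with $\bz^{(n)}\in A_n$, \emph{mark} the lowest of these $n$ jobs. Marks are permanent. By \eqref{eq:top}, \eqref{eq:cross} and the compensation formula, the expected number of jobs marked by time $t$ is at most $2te^{-aH}$. A job is young for at most $T$ units of time. So the number $K$ of marked young jobs satisfies $\av{K}\le2Te^{-aH}$.

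At any time the young jobs form a top segment of the stack. Set aside the job in service, whose step is at most $d$. Cut the rest of the segment into blocks from below, ending a block as soon as the sum of its steps leaves $[0,H]$. A block that leaves downwards has a negative sum. An unfinished last block has sum at most $H$. A block that leaves upwards has sum at most $H+d$, and its lowest job is marked. Indeed, when the job directly above the block arrived, the block was on top of the stack and had the same remaining sizes as now. Hence $kU_i^T-C_i^T\le(H+d)(K+1)$.
\end{proof}

\section{Dispatching Problem}
\label{sec:dispatch}

\subsection{The Slack Policy}

We call the slowest server the \emph{store} and the other servers the \emph{buffers}. Let $D=\sum_{i\ge2}U_i$. In this section $\bz$ denotes the stack of ordinary jobs at the store, and $P$ denotes the remaining exceptional work there. The \emph{slack} of a stack is defined by
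\begin{equation}\label{eq:slack}
 S(\emptyset)=0,\qquad S(\bz\oplus x)=S(\bz)^++kr-b .
\end{equation}
For a nonempty stack, $S(\bz)\ge0$ means that for some $j\ge1$ the top $j$ jobs cost at most $k$ per unit of remaining work. Put $p(s)=1$ for $s\ge0$ and $p(s)=\eta$ for $s<0$.

\begin{defn}[Slack]
The \emph{Slack policy} has parameters $k,M,L>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item An exceptional job goes to the store.
\item If $P=0$ and $D>L$, an ordinary job goes to the store with probability $p(S(\bz))$.
\item Every other ordinary job goes to a buffer with the least $U_i/\nu_i$.
\end{enumerate}
\end{defn}

The test on the slack keeps the store cheap, and the threshold $L$ keeps the buffers busy. The probability $\eta$ lets the store start a new cheap line of descent from any state. An ordinary job is never placed above an exceptional one.

For the rest of the section, $M$ is fixed and so large that $\E[Y;\text{exceptional}]\le\nu/4$. Thus the exceptional load $\rho_e$ is at most $\nu/4$. We take $\eps$ small and set
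\[
 \theta\triangleq\eps\ell^5,\qquad L\triangleq\frac{\ell^2}{\theta}=\frac1{\eps\ell^3},\qquad
 \tau\triangleq\E[Y^2;\,Y>1/\theta].
\]
The parameters $k$ and $\eta$ may depend on $\eps$, with $k$ bounded.

\subsection{Survival in the Store}

For measurable $u:[0,\infty)\to[0,1]$, define
\[
 (\mathcal Tu)(s)=\E\Bigl[1-\exp\Bigl(-\frac\lambda\nu\int_0^Yp(s+kr-B)\,u\bigl((s+kr-B)^+\bigr)\,dr\Bigr);\ \text{ordinary}\Bigr].
\]
The operator $\mathcal T$ preserves order and maps nondecreasing functions to nondecreasing functions. Hence $\mathcal T^n1$ decreases to a nondecreasing function $u$, and $\mathcal Tu=u$ by dominated convergence. Let $q\triangleq u(0)$.

To interpret $u$, imagine that rule 2 is applied to all ordinary jobs forever. Then $u(s)$ is the probability that a job placed on a stack with slack $s$ is ordinary and never departs. The proofs use only the equation $\mathcal Tu=u$ and the bound $u\ge q$.

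\begin{lemma}\label{lem:survival}
Let $(k,M,a,\omega)$ be a wave with $g>1$ and $\omega d\le\pi/2$. Put $\gamma=\min\{1,\nu(g-1)/M\}$. Then, for every $\eta$,
\[
 q\ge\frac{2\gamma\omega}{\pi g}\,e^{-a\pi/\omega}\int\xi^+\,d\mu^M .
\]
\end{lemma}

\begin{proof}
Put $H=\pi/\omega$. Let $w(s)=\gamma e^{a(s-H)}\sin(\omega s)$ on $[0,H]$ and $w=0$ elsewhere. Then $0\le w\le\gamma$, and $p(s)w(s^+)=w(s)$ for all real $s$. In $\mathcal Tw$, the exponent has absolute value at most $\gamma M/\nu\le g-1$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
\begin{equation}\label{eq:sub}
 (\mathcal Tw)(s)\ge\frac1g\int w(s+\xi)\,d\mu^M .
\end{equation}
The sine is nonpositive on $[-d,0]$ and on $[H,H+d]$. By \eqref{eq:eigen}, the right side of \eqref{eq:sub} is therefore at least $w(s)$ for $s\in[0,H]$. Thus $\mathcal Tw\ge w$. It follows that $u\ge w$, and so $u\ge\mathcal Tw$. Now use \eqref{eq:sub} at $s=0$, together with $w(\xi)\ge\gamma e^{-aH}2\omega\xi/\pi$ for $0\le\xi\le d$.
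\end{proof}

\subsection{Backlog}

The next proposition shows that Slack wastes almost no capacity and keeps almost all work in the store. To obtain the sharp constant $\chi$, we need it for survival probabilities $q$ that are nearly as small as $\eps$.

\begin{prop}\label{prop:work}
Suppose that $\eta^2q/\theta\to\infty$ as $\eps\downarrow0$, and put $\Delta=L+\tau/(\eps\eta^2q)$. Under Slack,
\[
 \limsup_{t\to\infty}\av{W}\le\bar V+O(\Delta),\qquad \limsup_{t\to\infty}\av{D}=O(\Delta).
\]
\end{prop}

\begin{proof}
For a function $F$ of the state, let $\Gen F$ be its derivative between arrivals plus $\lambda$ times its expected jump at an arrival. All test functions below are nonnegative, absolutely continuous between arrivals, and at most quadratic in $W$. Since $\E[Y^2]<\infty$, Dynkin's formula gives $\av{\Gen F}\ge-F(\text{empty})/t$. We write $o_t$ for terms that vanish as $t\to\infty$ at fixed $\eps$. Let $I=\sum_{i\ge2}\nu_i\ind{U_i=0}$ be the idle capacity of the buffers.

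\medskip\noindent\emph{Step 1: the buffers are rarely idle.}
By rule 3 and induction over the arrivals, the values $U_i/\nu_i$ at the buffers never differ by more than $M/\nu$. So $I>0$ implies $D\le M/\nu$.

Let $\alpha=\nu/(2\E[Y^2])$ and $\Psi=e^{-\alpha D}$. When $D\le L$, the buffers receive all ordinary jobs, whose load is at least $1-\nu/2$. Using $1-e^{-x}\ge x-x^2/2$, we then get
\[
 \Gen\Psi\le\bigl(\alpha(1-\nu)-\alpha(1-\nu/2)+\alpha^2\E[Y^2]/2\bigr)\Psi=-\tfrac14\alpha\nu\Psi .
\]
When $D>L$, we have $\Gen\Psi\le\alpha\Psi$ and $\Psi\le e^{-\alpha L}$. Hence $\Gen\Psi\le-\frac14\alpha\nu\Psi+e^{-\alpha L}$ in all states. Put $W'=W+1/\eps$. Arrivals do not increase $\Psi$, so for small $\eps$,
\[
 \Gen(W'\Psi)\le W'\Gen\Psi+\Psi\le-\tfrac18\alpha\nu W'\Psi+e^{-\alpha L}W' .
\]
Since $I\le e^{\alpha M/\nu}\Psi$, and $e^{-\alpha L}$ is smaller than any power of $\eps$,
\begin{equation}\label{eq:idle}
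 \av{IW'}\le\eps^6(\av{W}+1)+o_t .
\end{equation}

\noindent\emph{Step 2: the erosion variable.}
The store need not gain work on average in every state. We therefore build a test function that looks ahead to the next job that would stay forever. Put
\[
 \beta(\bz)=\lambda\,p(S(\bz))\,u(S(\bz)^+).
\]
Let $\bz[s]$ be the stack left when $s$ units of work are removed from the top of $\bz$; it is empty for $s\ge U(\bz)$. Let $R_\bz$ be an auxiliary random variable with
\[
 \PP\{R_\bz>s\}=\exp\Bigl(-\frac1\nu\int_0^s\beta(\bz[s'])\,ds'\Bigr).
\]
Its hazard rate is at least $\lambda\eta q/\nu\ge\eta q\ge2\theta$. Hence
\begin{equation}\label{eq:Rtail}
 \E[e^{\theta R_\bz}]\le2,\qquad \E[R_\bz]\le1/\theta .
\end{equation}

Suppose that $P=0$ and $D>L$, and consider the next arrival. If it is ordinary and is sent to the store, let $R'$ be the erosion variable of the new stack. Let $A$ be the event that the job is ordinary, is sent to the store, and has $R'<Y$. We need three facts.
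\begin{enumerate}
\item[(a)] $\lambda\PP\{A\}=\lambda\,p(S(\bz))\,(\mathcal Tu)(S(\bz)^+)=\beta(\bz)$.
\item[(b)] Given the mark and given $R'\ge Y$, the variable $R'-Y$ has the law of $R_\bz$.
\item[(c)] $\lambda\E[Y-R';A]\ge v\triangleq\lambda\eta^2q\,\E[Y^2;\text{ordinary}]/(2(1+M))$.
\end{enumerate}
Facts (a) and (b) follow from the definitions. For (c), an ordinary job of size $y$ is admitted with probability at least $\eta$, and
\[
 \E[(y-R')^+]\ge\int_0^y(1-e^{-\eta qs})\,ds\ge\frac{\eta qy^2}{2(1+M)} .
\]
Note that $v\le1$, that $v=\Theta(\eta^2q)$, and that $\theta=o(v)$.

\medskip\noindent\emph{Step 3: the buffers hold little work.}
Define a convex function $f$ by $f(-\infty)=0$ and
\[
 f'(x)=\begin{cases}\theta^{-1}e^{\theta(x-2L)},&x\le2L,\\ \theta^{-1}+x-2L,&x>2L.\end{cases}
\]
Then $0\le f''\le\min(1,\theta f')$, and so $f'(x+s)\le e^{\theta s}f'(x)$ for $s\ge0$. Put $Y'=Y$ for an ordinary job and $Y'=(1+v)Y$ for an exceptional one. Apply Taylor's formula separately on $\{Y\le1/\theta\}$ and on $\{Y>1/\theta\}$. For every $x$ and all small $\eps$, this gives
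\begin{equation}\label{eq:taylor}
 \begin{aligned}
 \lambda\E[f(x+Y')-f(x)]&\le\bigl(\lambda+v\rho_e+2e^2\theta\E[Y^2]\bigr)f'(x)+2\tau\\
 &\le(1+v\nu/2)f'(x)+2\tau .
 \end{aligned}
\end{equation}
For a given state, define
\[
 X=D+(1+v)P,\qquad Z=X+R_\bz,\qquad G=\E[f(Z)],\qquad G_1=\E[f'(Z)],
\]
where the expectations are over $R_\bz$ only. We claim that in every state
\begin{equation}\label{eq:drift}
 \Gen G\le(I-v\nu/2)\,G_1+2\tau+\eps^6 .
\end{equation}

If $P>0$, then $\bz$ is frozen and $X$ decreases at rate $(1-\nu-I)+(1+v)\nu=1-I+v\nu$. An arrival adds $Y'$ to $X$. So \eqref{eq:drift} follows from \eqref{eq:taylor}.

If $P=0$, the store serves $\bz$, or idles if $\bz$ is empty. With $h(s)=\beta(\bz[s])/\nu$ we have
\[
 \E[f(x+R_{\bz[s]})]=\int_s^\infty f(x+s'-s)\,h(s')\,e^{-\int_s^{s'}h}\,ds' .
\]
Between arrivals, $s$ increases at rate $\nu$ and $x=X$ decreases at rate $1-\nu-I$. Differentiating shows that, for almost all times, the derivative of $G$ is
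\begin{equation}\label{eq:flow}
 -(1-I)G_1+\beta(\bz)\bigl(G-f(X)\bigr).
\end{equation}

Suppose that $P=0$ and $D\le L$. Every arrival adds $Y'$ to $X$, so $\Gen G\le G+2G_1+2\tau$. Both $f(x)$ and $f'(x)$ are at most $\theta^{-2}e^{\theta(x-2L)}$. By \eqref{eq:Rtail}, both $G$ and $G_1$ are at most $2\theta^{-2}e^{-\ell^2}$. This proves \eqref{eq:drift} in this case.

Suppose finally that $P=0$ and $D>L$. Take $Z$ independent of the arrival, the admission decision and $R'$. On $A$, the arrival replaces $Z$ by $X+R'$. Off $A$, it replaces $Z$ in law by $Z+Y'$. For an admitted ordinary job this is fact (b), and for any other job it holds because $X$ grows by $Y'$. By fact (a), the last term of \eqref{eq:flow} equals $\lambda\E[f(Z)-f(X);A]$. Therefore
\[
 \Gen G=-(1-I)G_1+\lambda\E[f(Z+Y')-f(Z);A^c]+\lambda\E[f(X+R')-f(X);A].
\]
On $A$ we have $R'<Y=Y'$, and always $X\le Z$. By convexity,
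\[
 f(X+R')-f(X)\le f(Z+R')-f(Z)\le f(Z+Y')-f(Z)-(Y-R')f'(Z).
\]
Fact (c) and \eqref{eq:taylor} now give $\Gen G\le(I+v\nu/2-v)G_1+2\tau$. This completes the proof of \eqref{eq:drift}.

By \eqref{eq:Rtail}, we have $(D-2L)^+\le G_1\le2/\theta+2W\le2W'$. Average \eqref{eq:drift} over time, and use \eqref{eq:idle} and $\eps=o(v)$. This gives
\begin{equation}\label{eq:D}
 \av{(D-2L)^+}\le\frac{4\tau}{v\nu}+\eps^5(\av{W}+1)+o_t .
\end{equation}

\noindent\emph{Step 4: the total backlog.}
When the store is idle, $W=D$. Hence
\[
 \Gen\,\tfrac12\bigl((W-2L)^+\bigr)^2\le-\eps(W-2L)^++\tfrac12\lambda\E[Y^2]+(D-2L)^++IW .
\]
Averaging and inserting \eqref{eq:idle} and \eqref{eq:D}, we obtain
\[
 \av{W}\le2L+\bar V+\frac{4\tau}{\eps v\nu}+2\eps^4(\av{W}+1)+o_t .
\]
Since $\av{W}$ is finite for each $t$, the bound on $W$ follows. The bound on $D$ then follows from \eqref{eq:D}.
\end{proof}

\subsection{Holding Cost}

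\begin{prop}\label{prop:cost}
In the setting of Proposition~\ref{prop:work}, fix $k_0\ge0$ and $a_0>0$ with $\varphi_{k_0}(a_0)\le\nu$. Suppose that $k\ge k_0$ and that $\delta\triangleq Ma_0/\log(1/\eta)\le1/2$. Then the cost of Slack satisfies
\[
 J\le\Bigl(k_0+\frac{k-k_0}{1-\delta}\Bigr)\bar V+O(\Delta).
\]
\end{prop}

\begin{proof}
The exceptional jobs form an M/G/1-LIFO queue with service rate $\nu$ and load $\rho_e\le\nu/4$. Their cost is at most $\E[BY]/(\nu-\rho_e)=O(1)$.

At a buffer, $C_i\le MN_i$. Since $\int e^{1-2er/\nu}d\mu_i\le1/2$, inequality \eqref{eq:dom} gives $\av{e^{N_i-2eU_i/\nu}}\le2$. By Jensen's inequality, $\av{N_i}\le(2e/\nu)\av{U_i}+\log2$. So the buffers cost $O(\Delta)$ by Proposition~\ref{prop:work}.

It remains to treat the ordinary stack $\bz=(x_1,\dots,x_n)$ at the store. Let $S_j$ be the slack of its lowest $j$ entries, and let $F=\#\{1\le j<n:S_j<0\}$. By \eqref{eq:slack}, we have $S_j\ge-M$ and
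\[
 0\le S_n^+=kU(\bz)-C(\bz)+\sum_{j\le n}\max(-S_j,0).
\]
Hence
\begin{equation}\label{eq:CF}
 C(\bz)\le kU(\bz)+M(F+1).
\end{equation}
Now apply \eqref{eq:dom} to the store. Only stacks whose exceptional jobs lie above all ordinary jobs contribute, and for these the product of the admission bounds is $\eta^F$. The exceptional entries have $\mu_1$-mass at most $1/4$. Therefore
\[
 \av{\eta^{-F}e^{a_0(k_0U(\bz)-C(\bz))}}\le\sum_{n\ge0}\lambda^n\sum_{n'\ge0}4^{-n'}\le2/\eps .
\]
By Jensen's inequality, $M\av{F}\le\delta\av{C(\bz)-k_0U(\bz)}+O(\ell)$. Substituting this into \eqref{eq:CF} gives
\[
 (1-\delta)\av{C(\bz)-k_0U(\bz)}\le(k-k_0)\av{U(\bz)}+O(\ell).
\]
The result follows from $U(\bz)\le W$, Proposition~\ref{prop:work} and $\ell=O(\Delta)$.
\end{proof}

\section{Optimal Cost and Server Constellations}
\label{sec:opt}

\subsection{Optimality of Slack}

\begin{theorem}\label{thm:first}
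Consider $m\ge2$ preemptive LIFO servers with fixed rates that sum to one, the smallest being $\nu$. Under \eqref{eq:standing},
\[
 \lim_{\eps\downarrow0}\frac{J^*}{\bar V}=\kappa(\nu).
\]
The same limit holds when the infimum is taken over Slack policies only.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower1}, the monotonicity of $\kappa$ and \eqref{eq:pool} give $J^*\ge\kappa\bar V-O(\ell)$.

For the upper bound, fix $k\in(\kappa,\kmax)$. Choose a large $M$ and a wave from Lemma~\ref{lem:wave}(i) with $\omega d\le\pi/2$. Its gain tends to a limit above one as $\eps\downarrow0$. By Lemma~\ref{lem:survival}, $q$ is bounded away from zero. Take $k_0=0$, take $a_0$ with $\varphi_0(a_0)\le\nu$, and fix a small $\eta$. Since $\E[Y^2]<\infty$, we have $\tau\to0$, and so $\Delta=o(1/\eps)$. Proposition~\ref{prop:cost} gives $\limsup_{\eps\downarrow0}J/\bar V\le k/(1-\delta)$. Let $\eta\downarrow0$ and then $k\downarrow\kappa$.
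\end{proof}

\begin{theorem}\label{thm:second}
In the setting of Theorem~\ref{thm:first}, suppose also that $Y$ and $B$ are bounded. With $\chi$ as in \eqref{eq:chi},
\[
 \frac{J^*}{\bar V}=\kappa(\nu)+\frac{\chi+o(1)}{\log^2(1/\eps)}\qquad\text{as }\eps\downarrow0 .
\]
The same expansion holds when the infimum is taken over Slack policies only.
\end{theorem}

\begin{proof}
Let $Y,B\le M$. Fix $c,\zeta>0$ and take the wave of Lemma~\ref{lem:wave}(ii) with $\omega=\pi a_*/(\zeta\ell)$. Since $\eps=o(\omega^2)$ and $\chi=\pi^2a_*^2c_*$,
\begin{equation}\label{eq:param}
 k=\kappa+\frac{c}{c_*\zeta^2}\cdot\frac{\chi}{\ell^2},\qquad
 g=1+\bigl(a_*\bar r(c-c_*)+o(1)\bigr)\omega^2,\qquad
 e^{-a\pi/\omega}=\Theta(\eps^\zeta).
\end{equation}

\emph{Lower bound.} Take $c<c_*$, $\zeta>1$ and $T=\ell^2/\eps^2$. We first show that the young jobs carry on average at least $\bar V-o(1)$ work. For each $s\le T$, the remaining young work is at least the work that arrived in the last $s$ units of time, minus $s$. Let $\Gamma(s)$ be the work arriving in $[0,s]$ minus $s$. After time $T$, the mean young work is thus at least $\E[\sup_{s\le T}\Gamma(s)]$, while $\bar V=\E[\sup_{s\ge0}\Gamma(s)]$.

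Put $\vartheta=\eps/(2\E[Y^2])$. When $\vartheta M\le1$, we have $\lambda\E[e^{\vartheta Y}-1]-\vartheta\le-\vartheta\eps/2$. So $e^{\vartheta\Gamma}$ is a supermartingale, and its maximal inequality gives
\[
 \PP\Bigl\{\sup_{s\ge T}\Gamma(s)>x\Bigr\}\le e^{-\vartheta x-\vartheta\eps T/2}.
\]
The two expected suprema therefore differ by at most $\vartheta^{-1}e^{-\vartheta\eps T/2}=o(1)$.

For small $\eps$ we have $g\le1$. Summing Proposition~\ref{prop:lower2} over the servers shows that every policy has
\[
 J\ge k(\bar V-o(1))-O\bigl(\ell\,(1+\ell^2\eps^{\zeta-2})\bigr)=k\bar V-o(\bar V/\ell^2),
\]
with error terms that do not depend on the policy. Let $c\uparrow c_*$ and $\zeta\downarrow1$.

\emph{Upper bound.} Take $c>c_*$, $\zeta<1$ and $\eta=1/\ell$. Then $g-1=\Theta(\ell^{-2})$. Also $\int\xi^+d\mu^M$ is bounded away from zero, because $\kappa>\kmin$ by the strict monotonicity in Lemma~\ref{lem:price}. Lemma~\ref{lem:survival} and \eqref{eq:param} give $q=\Omega(\ell^{-3}\eps^\zeta)$. Hence $\eta^2q/\theta\to\infty$. For small $\eps$ we have $\tau=0$, so $\Delta=L=o(\bar V/\ell^2)$. Apply Proposition~\ref{prop:cost} with $k_0=\kappa$ and $a_0=a_*$. Since $\delta=O(1/\log\ell)\to0$,
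\[
 \frac J{\bar V}\le\kappa+\Bigl(\frac{c}{c_*\zeta^2}+o(1)\Bigr)\frac{\chi}{\ell^2}.
\]
Let $c\downarrow c_*$ and $\zeta\uparrow1$.
\end{proof}

\subsection{Server Constellations}

Let $J^{\rm split}$ be the infimum of $J^*$ over all $m\ge2$ and all rates that sum to one. Let $J^{\rm sched}$ be the least cost of a single server of rate one that may preempt and share its capacity freely. For the slowdown, this is the cost of SPTP \cite{hap,gittins}.

\begin{corollary}\label{cor:split}
Assume \eqref{eq:standing}.

(i) For every fixed constellation with $m\ge2$, the ratio of $J^*$ to the cost of a single LIFO server of rate one tends to $\kappa(\nu)/\kmax<1$.

(ii) $J^{\rm split}/\bar V\to\kmin$, and this remains true if only $m=2$ is allowed. If $\kmin>0$, as it is for the slowdown with bounded sizes, then $J^{\rm split}/J^{\rm sched}\to1$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:first} and Lemma~\ref{lem:price}(i). For (ii), a single server can imitate any constellation, so $\kmin\bar V\le J^{\rm sched}\le J^{\rm split}$. Apply Theorem~\ref{thm:first} to the rates $(\nu,1-\nu)$ and let $\nu\downarrow0$.
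\end{proof}

\begin{corollary}\label{cor:tails}
Let $B=1$ or $B=1/Y$, let $\E[Y^2]<\infty$, and fix a constellation with $m\ge2$.

(i) If $\E[e^{hY}]=\infty$ for all $h>0$, then $J^*=o(1/\eps)$.

(ii) Otherwise $\eps J^*$ has a positive limit, which is a strictly increasing function of the smallest rate $\nu$. Any family of policies that attains this limit has $\limsup_{t\to\infty}\av{U_i}=o(1/\eps)$ at every server with $\nu_i>\nu$.
\end{corollary}

\begin{proof}
All but the last claim follow from Theorem~\ref{thm:first} and Lemma~\ref{lem:price}(ii). For the last claim, Proposition~\ref{prop:lower1} gives
\[
 \sum_i\av{C_i}\ge\kappa(\nu)\av{W}+\sum_i\bigl(\kappa(\nu_i)-\kappa(\nu)\bigr)\av{U_i}-O(\ell).
\]
Now use \eqref{eq:pool} and the strict monotonicity of $\kappa$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsubsection*{Constant sizes}
Let $Y=B=1$, so that slowdown and sojourn time coincide. Then $\kmax=2$, and substituting $h=ak$ in \eqref{eq:kappa} gives
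\[
 \kappa(\nu)=\max_{h>0}\frac{h}{\log\bigl((e^h-1)/(\nu h)\bigr)} .
\]
For two identical servers, $\kappa\approx1.227$ and $\chi\approx1.21$. Dispatching thus saves about $39\%$ in the limit, although the arriving jobs are indistinguishable. The whole gain comes from the choice of when to preempt.

\subsubsection*{Bounded Pareto sizes}
The simulations in \cite{hap} use the slowdown and a Pareto law of index $1.5$ truncated to $[0.33959,1000]$. Here $\kmax\approx0.11$, while numerical evaluation of \eqref{eq:kappa} gives $\kappa(1/2)\approx0.003$. The three constellations compared there have the limiting constants $\kmax>\kappa(1/2)>\kappa(1/4)$. The ranking observed in \cite{hap} at high load therefore holds in the limit under optimal dispatching. By Corollaries~\ref{cor:split} and \ref{cor:tails}, it holds for every size law with a finite exponential moment. The number of servers plays no role in it, since the rates $(\frac14,\frac34)$ and $(\frac14,\frac14,\frac12)$ have the same constant.

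\subsubsection*{Comparison of scheduling disciplines}
Let $B=1$ and take $m$ identical servers. For a continuous size law with finite variance, the optimal constant for FIFO servers is $1/\E[Y\mid Y\ge y_0]$, where $\E[Y;Y\ge y_0]=1/m$ \cite{card}. It is always positive. By Corollary~\ref{cor:tails}, the ratio of the optimal LIFO cost to the optimal FIFO cost tends to zero for lognormal sizes and for Pareto sizes with index above two.

For exponential sizes, $\varphi_k(a)=e^{-a}/(1-ak)$ when $ak<1$. Hence $\kappa(1/m)=1/x$, where $x>1$ solves $xe^{1-x}=1/m$. The FIFO constant is $1/(1+y_0)$, where $(1+y_0)e^{-y_0}=1/m$. Setting $x=1+y_0$ shows that the two constants coincide for every $m$. For $m=2$ their value is about $0.373$.

\section{Conclusions}
\label{sec:concl}

For Poisson arrivals and under the moment conditions \eqref{eq:standing}, we have determined the optimal heavy-traffic constant for dispatching to heterogeneous preemptive LIFO servers. For bounded sizes and cost rates we have also determined the second term. Both terms depend on the constellation only through the share of the slowest server, which serves as a place to keep work cheaply. Because the second term decays only like $\log^{-2}(1/\eps)$, no policy approaches the limit quickly in the bounded case.

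The results are asymptotic, and we make no claim about the performance of Slack at moderate loads. They leave open the order of growth of $J^*$ when $\kappa=0$, the case of infinite variance, and the second term for unbounded marks.

\begin{thebibliography}{99}

\bibitem{aldous}
D.~Aldous. Greedy search on the binary tree with random edge-weights. \emph{Combin. Probab. Comput.}, 1:281--293, 1992.

\bibitem{bell}
S.~L. Bell and R.~J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. \emph{Ann. Appl. Probab.}, 11:608--649, 2001.

\bibitem{bg}
J.~B\'erard and J.-B. Gou\'er\'e. Survival probability of the branching random walk killed below a linear boundary. \emph{Electron. J. Probab.}, 16, 2011. arXiv:0911.3755.

\bibitem{biggins}
J.~D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Adv. Appl. Probab.}, 8:446--459, 1976.

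\bibitem{bd}
\'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 56:2597--2604, 1997.

\bibitem{ds}
B.~Derrida and D.~Simon. The survival probability of a branching random walk in presence of an absorbing wall. \emph{Europhys. Lett.}, 78:60006, 2007.

\bibitem{eryilmaz}
A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{ghs}
N.~Gantert, Y.~Hu, and Z.~Shi. Asymptotics for the survival probability in a killed branching random walk. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47:111--129, 2011.

\bibitem{guardrails}
I.~Grosof, Z.~Scully, and M.~Harchol-Balter. Load balancing guardrails: keeping your heavy traffic on the road to low response times. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 3(2), 2019.

\bibitem{hap}
E.~Hyyti\"a, S.~Aalto, and A.~Penttinen. Minimizing slowdown in heterogeneous size-aware dispatching systems. In \emph{ACM SIGMETRICS}, 2012. Full version: arXiv:1203.5040.

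\bibitem{ejor}
E.~Hyyti\"a, A.~Penttinen, and S.~Aalto. Size- and state-aware dispatching problem with queue-specific job sizes. \emph{European J. Oper. Res.}, 217(2):357--370, 2012.

\bibitem{legall}
J.-F. Le~Gall and Y.~Le~Jan. Branching processes in L\'evy processes: the exploration process. \emph{Ann. Probab.}, 26:213--252, 1998.

\bibitem{pemantle}
R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Ann. Appl. Probab.}, 19(4):1273--1291, 2009.

\bibitem{scully}
Z.~Scully. Bounding mean slowdown in multiserver systems. In \emph{Workshop on Mathematical Performance Modeling and Analysis (MAMA)}, 2021.

\bibitem{gittins}
Z.~Scully and M.~Harchol-Balter. The Gittins policy in the M/G/1 queue. In \emph{WiOpt}, 2021.

\bibitem{card}
R.~Xie, I.~Grosof, and Z.~Scully. Heavy-traffic optimal size- and state-aware dispatching. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 8(1), Article~9, 2024.

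\bibitem{yang}
S.~Yang and G.~de~Veciana. Size-based adaptive bandwidth allocation: optimizing the average QoS for elastic flows. In \emph{IEEE INFOCOM}, 2002.

\end{thebibliography}

\end{document}
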